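# The Phase Transition in the Number of SDP Relaxations for Semidefinite Affine Rank Feasibility

Claude

*Autonomous unpublished manuscript*

## Abstract

A positive semidefinite $n\times n$ matrix of rank $k$ can be sought from $m$ linear measurements by solving a list of semidefinite programs that differ only in their linear objectives. We determine how long the list must be when the measurements are Gaussian and most matrices are to be recovered. The objectives may be arbitrary functions of the sensing matrices. Whenever $k/n$ stays away from one, the minimal length jumps from $1$ to $e^{\Theta(nk)}$, and it does so at the threshold of trace minimization. For $k=o(n)$, the length below the threshold is $\exp(\Theta(3nk-m))$, all the way down to the number of degrees of freedom. We also show that the randomized algorithm of Molybog and Lavaei has a different threshold, $25nk/8$.

## Introduction

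Given symmetric matrices $M_1,\dots,M_m\in\mathbb S_n$ and numbers $y_1,\dots,y_m$, the *Semidefinite Affine Rank Feasibility (SARF)* problem is

$$\text{find } X\in\mathbb S_n\quad\text{subject to}\quad \langle M_r,X\rangle=y_r\ \ (r=1,\dots,m),\quad X\succeq0,\quad \operatorname{rank}X=k.\tag{1}$$

In power system state estimation and in quantum tomography, one set of matrices $M_r$ serves for many data vectors $y$. It is then natural to prepare a list of convex relaxations offline and to run it whenever new data arrive. Ashraphijuo, Madani, and Lavaei (2016) proved that a finite list exists for generic $M_r$ when $m>k(2n-k)$. Molybog and Lavaei (2019) bounded its length by $\min\{C_1^{k(n-k)},C_2^{n(n+1)/2-m+1}\}$, with instance-dependent $C_1$ and $C_2$. They observed a transition from easy to hard in experiments with random objectives, and asked for its location and for upper and lower bounds.

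For Gaussian measurements, a single program fixed in advance is well understood. Trace minimization has a sharp threshold, which is about $3nk$ at low rank (Oymak and Hassibi, 2010; Chandrasekaran et al., 2012; Donoho, Gavish, and Montanari, 2013; Amelunxen et al., 2014). Weighted objectives need fewer measurements when the range of $X$ is approximately known (Eftekhari, Yang, and Wakin, 2018; Daei, Amini, and Haddadi, 2018). Traonmilin, Gribonval, and Vaiter (2021) and Celentano and Montanari (2022) study the best penalty that is chosen without seeing the measurement operator.

These results do not bound the length of a designed list. An objective has about $n^2/2$ parameters, far more than $m$ at low rank, and all of them may be tuned to the realized $M_r$. This paper gives a lower bound that holds for all objectives simultaneously, and lists whose lengths match it up to a constant in the exponent. To our knowledge, no such lower bound was known for Gaussian measurements. It concerns lists of linear objectives, and does not limit other algorithms, such as the message passing scheme of Romanov and Gavish (2018).

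## Notation

The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\tau(Y)=\operatorname{tr}(Y)/n$, and $Y_-\succeq0$ is the negative part of $Y$. Put
$$D=\tfrac{n(n+1)}2,\qquad d=nk-\tfrac{k(k-1)}2.$$
The letter $P$ denotes a rank-$k$ orthogonal projection, $Q=I-P$, and $\mu$ is the uniform distribution of $P$. A *frame* is a matrix $U\in\mathbb R^{n\times k}$ with $U^TU=I$. Define
$$T_P=\{Z\in\mathbb S_n:QZQ=0\},\qquad T_P^\circ=\{Z\in T_P:\operatorname{tr}Z=0\},\qquad F_P=\{S\succeq0:SP=0\}.$$
The space $T=T_P$ has dimension $d$, and $\mathcal P_TY=Y-QYQ$ is the orthogonal projection onto it.

Positive constants $c,C$ may change from line to line and are absolute unless a dependence is shown. Limits are taken as $n\to\infty$ with $k/n\to\varrho\in[0,1)$, which includes fixed $k$. "W.h.p." means with probability tending to one.

## Problem Formulation

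Let $W$ be the Gaussian symmetric matrix with $\langle W,Z\rangle\sim\mathcal N(0,\|Z\|_F^2/2n)$ for all $Z\in\mathbb S_n$. The matrices $M_r$ are independent copies of $W$. Write $\mathcal AX=[\langle M_r,X\rangle]_{r=1}^m$ and $\mathcal A^*u=\sum_ru_rM_r$. For any $N\in\mathbb S_n$, consider the relaxation

$$\text{minimize }\langle N,X\rangle\quad\text{subject to}\quad \mathcal AX=y,\quad X\succeq0.\tag{2}$$

The objective $N$ **recovers** $X$ if $X$ is the unique solution of (2) with $y=\mathcal AX$. This depends only on the range of $X$, because the range determines the cone of feasible directions (compare Lemma 1 of Molybog and Lavaei, 2019). The **recovery region** $\mathcal R(N)$ is the set of projections $P$ recovered by $N$. It is semialgebraic, and it can only grow when measurements are added.

**Definition 1.** *$L=L(\mathcal A)$ is the least number of objectives whose recovery regions together have measure at least $1/2$.*

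The objectives in this definition are chosen after $\mathcal A$ is revealed, with unlimited computation. The value $1/2$ is immaterial. Our lower bounds hold for every fixed positive measure, and our lists cover measure $1-o(1)$.

The threshold of trace minimization is

$$\delta=2n\min_{t\in\mathbb R}g(t)^2,\qquad g(t)^2=\mathbb E\operatorname{dist}^2(tI+W,F_P)=\frac d{2n}+kt^2+\mathbb E\|(tQ+QWQ)_-\|_F^2.\tag{3}$$

The minimum is attained at some $t\ge0$. The spectrum of $W$ fills $[-1,1]$ asymptotically, so the last term is negligible for fixed $t>1$. Hence $\delta\le(3+o(1))nk$. If $k=o(n)$, that term is of order $n$ for fixed $t<1$, and so $\delta=(3+o(1))nk$.

## Main Results

**Theorem 1.** *Fix $\varepsilon>0$. The following statements hold w.h.p.*

1. *If $m<d$, then $L=\infty$.*
2. *If $d\le m\le(1-\varepsilon)\delta$, then $e^{c(\varepsilon,\varrho)nk}\le L\le e^{Cnk}$.*
3. *If $m\ge(1+\varepsilon)\delta$, then $L=1$.*
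4. *If $k=o(n)$, $m\ge d$ and $m/nk\to\alpha<3$, then, with absolute constants,*
$$c\,(3nk-m)\le\log L\le C\,(3nk-m).$$

*Proof.* Parts 2 and 4 follow from Theorems 2 and 3 below. Part 3 is the known guarantee for $N=I$, and follows from (3) and fact (F5) below. For part 1, the matrices recovered by one objective form a semialgebraic subset of the $d$-dimensional manifold of rank-$k$ matrices. The map $\mathcal A$ is injective on this subset. If $m<d$, invariance of domain shows that it has empty interior, and hence measure zero. $\square$

Thus subexponentially many designed objectives need asymptotically as many measurements as the trace alone. Below the threshold, each missing measurement multiplies the length of the list by a constant factor on average.

The lower bounds apply in particular to lists that recover *every* rank-$k$ matrix. For $k=o(n)$ and $2<\alpha<3$, the lists of Molybog and Lavaei (2019) therefore cannot be shortened to $e^{o(k(n-k))}$. Since $b$ bits index $2^b$ objectives, Theorem 1 also measures the value of prior information.

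**Corollary 1.** *In the setting of part 4, suppose that the objective is computed from $\mathcal A$ and from a message sent by an oracle that knows $X$. Then $\Theta(3nk-m)$ bits are necessary and sufficient to recover half of all ranges.*

## Proofs

We use the following known facts. For (F1) and (F2), see Anderson, Guionnet, and Zeitouni (2010), Vershynin (2018) and Meckes (2019).

**(F1)** A $1$-Lipschitz function of $W$, or of $\mathcal A$ in the Hilbert–Schmidt norm, deviates from its mean by $t$ with probability at most $2e^{-cnt^2}$. The same holds for functions of any number of independent uniform frames or projections, in the $\ell_2$ sum of the Frobenius metrics.

**(F2)** The spectral measure of $W$ tends to the semicircle law $\sigma$ on $[-1,1]$, and $\|W\|_2\to1$. The restriction of $\mathcal A$ to a fixed $p$-dimensional subspace has independent $\mathcal N(0,1/2n)$ entries. Its singular values lie within $(\sqrt m\pm(\sqrt p+t))/\sqrt{2n}$ with probability at least $1-2e^{-t^2/2}$. If $m\le\min\{4nk,D\}$, then w.h.p., for all $u$, all $P$ and all $Y$ of rank at most $2k$,

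$$\|\mathcal A^*u\|_F\le2\sqrt n\|u\|,\qquad\|\mathcal AY\|\le C\sqrt k\|Y\|_F,\qquad\|(\mathcal A^*u)P\|_F\le C\sqrt k\|u\|.\tag{4}$$

**(F3)** We have $\operatorname{dist}(Y,F_P)=\max\{\langle Y,Z\rangle:QZQ\preceq0,\ \|Z\|_F=1\}$. The min-max comparison of Gordon (1985) therefore gives, for every fixed set $\mathcal E\subseteq\mathbb S_n$,
$$\mathbb E\inf_{Y\in\mathcal E,\,\|u\|=1}\operatorname{dist}(Y+\mathcal A^*u,F_P)\ \ge\ \mathbb E\inf_{Y\in\mathcal E}\operatorname{dist}(Y+W,F_P)-\sqrt{m/2n}.$$

**(F4)** (Adamczak, 2015, Theorem 2.3.) Let $x$ be a centered random vector whose $1$-Lipschitz functions satisfy the bound in (F1). Then $\operatorname{Cov}(x)\preceq(C/n)I$, and
$$\Pr\{|x^TAx-\mathbb Ex^TAx|\ge t\}\le2\exp\big(-c\min\{n^2t^2/\|A\|_F^2,\ nt/\|A\|_2\}\big).$$

**(F5)** (Amelunxen et al., 2014, Theorem 7.1.) Fix $N$ and $P$ with $\langle N,P\rangle>0$. The descent cone of (2) at $P$ has statistical dimension
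$$\delta_N=2n\,\mathbb E\inf_{t\ge0}\operatorname{dist}^2(tN+W,F_P).$$
Recovery succeeds if $m\ge\delta_N+\lambda$ and fails if $m\le\delta_N-\lambda$, each except with probability $4\exp(-c\lambda^2/(\delta_N+\lambda))$.

We often use the following consequence of Fubini's theorem and Markov's inequality. If a property holds w.h.p. for each fixed $P$, uniformly in $P$, then w.h.p. it holds on a set of measure $1-o(1)$.

**Lemma 1.** *If $\mathcal A$ is injective on $T_P$ and some $S=N+\mathcal A^*u\in F_P$ has rank $n-k$, then $P\in\mathcal R(N)$.*

*Proof.* Every feasible $X$ satisfies $\langle N,X-P\rangle=\langle S,X\rangle\ge0$. Equality forces $X=PXP\in T_P$, and then $X=P$. $\square$

### Reduction to orthogonal multipliers

The lower bound starts by showing that a large recovery region yields many nearly orthogonal dual vectors. Such vectors see independent parts of $\mathcal A$, which pays for a union bound over all objectives. Overcoming advice by solving many instances at once is a device from cryptography (see Chung et al., 2020). Recentering until samples become orthogonal resembles the approach of Subag (2018) to spin glasses.

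An objective may have a few arbitrarily large eigenvalues. To handle them, define
$$\Delta_s(Y,P)=\inf\{\operatorname{dist}(Y+E,F_P):E\in\mathbb S_n,\ \operatorname{rank}E\le sn\}.$$
This function is $1$-Lipschitz in $Y$, and $\Delta_0(Y,P)^2=\|\mathcal P_TY\|_F^2+\|(QYQ)_-\|_F^2$.

**Lemma 2.** *(a) If $QZQ\preceq0$ and $\|Z\|_F\le1$, then $\Delta_s(Y,P)\ge\langle Y,Z\rangle-5\sqrt{sn}\,\|Y\|_F\|Z\|_2$.*

*(b) Suppose that $Y+E\in F_P$, $\operatorname{rank}E\le sn$ and $\|P-P'\|_F\le\zeta\sqrt{sn}$, where $\zeta\le1$. Then $\Delta_{3s}(Y,P')\le3\zeta\|Y\|_F$.*

*Proof.* (a) Put $Y_1=\mathcal P_TY$ and $Y_2=(QYQ)_-$. Then $\langle Y,Z\rangle\le\langle Y_1,\mathcal P_TZ\rangle+\langle Y_2,-QZQ\rangle$. Let $Y_i'$ be $Y_i$ with its $\lfloor2sn\rfloor$ largest singular values removed. If $\operatorname{rank}E\le sn$, then $\mathcal P_TE$ and $QEQ$ have rank at most $2sn$. The Eckart–Young theorem and Weyl's inequalities give $\Delta_s(Y,P)^2\ge\|Y_1'\|_F^2+\|Y_2'\|_F^2$. The claim follows from Cauchy–Schwarz, since $\|Y_i-Y_i'\|_*\le\sqrt{2sn}\|Y\|_F$ and $\|\mathcal P_TZ\|_2\le2\|Z\|_2$.

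(b) Let $S=Y+E$ and $\Omega=P-P'$. Since $SP=0$, we have $(I+\Omega)S(I+\Omega)=Q'SQ'\in F_{P'}$. Split $\Omega=\Omega_0+\Omega_1$ spectrally, with $\|\Omega_0\|_2\le\zeta$ and $\operatorname{rank}\Omega_1\le sn$. Up to a matrix of rank at most $3sn$, the matrix $Q'SQ'$ equals $(I+\Omega_0)Y(I+\Omega_0)$. The latter is within $3\zeta\|Y\|_F$ of $Y$. $\square$

**Lemma 3.** *Fix $s\in(0,1)$ and let $n$ be large. Suppose that $\|NP\|_F\le a\sqrt k$ on a set of measure greater than $2e^{-csnk}$. Then $N=N'+E$ with $\operatorname{rank}E\le sn$ and $\|N'\|_F\le2a\sqrt n$.*

*Proof.* Let $\lambda$ be the $\lceil sn\rceil$-th largest singular value of $N$. Let $E$ be the part of $N$ with singular values above $\lambda$, and put $\bar N=\min(|N|,\lambda)$. The function $P\mapsto\|\bar NP\|_F$ has mean square $(k/n)\|\bar N\|_F^2$ and Lipschitz constant $\lambda\le\|\bar N\|_F/\sqrt{sn}$. By (F1), it is at least $\frac12\sqrt{k/n}\|\bar N\|_F$ outside a set of measure $2e^{-csnk}$. It never exceeds $\|NP\|_F$. Hence $\|N'\|_F\le\|\bar N\|_F\le2a\sqrt n$. $\square$

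Let $\bar P$ be the matrix $P-\frac knI$ scaled to unit Frobenius norm.

**Lemma 4.** *Fix $K,\beta,s>0$. Suppose that $\|N\|_F\le K\sqrt n$, $t=\tau(N)$ and $g(t)\ge\beta\sqrt n$. There is $a\in[-1,1]$, independent of $P$, such that*
$$\mathbb E\min_{\|u\|=1}\Delta_s(N+\mathcal A^*u,P)\ge g(t)-\sqrt{m/2n}+a\langle N,\bar P\rangle-\big(C(K,\beta)\sqrt s+o(1)\big)\sqrt n.$$
*The error term is uniform in $N$ and $P$.*

*Proof.* By (F3), it suffices to bound $\mathbb E\Delta_s(N+W,P)$. Let $Y=tI+W$. W.h.p., $\|W\|_2\le2$ and $\Delta_0(Y,P)\ge g(t)-1$. On this event set
$$Z=\big(\mathcal P_TY-(QYQ)_-\big)/\Delta_0(Y,P),$$
and otherwise set $Z=0$. Then $\|Z\|_2\le C(K,\beta)/\sqrt n$ and $\mathbb E\langle Y,Z\rangle\ge g(t)-o(\sqrt n)$. By orthogonal invariance, $\mathbb EZ=a\bar P+bI$, where $a$ and $b$ do not depend on $P$ and $|a|\le1$. So $\mathbb E\langle N-tI,Z\rangle=a\langle N,\bar P\rangle$. Now apply Lemma 2(a) to $N+W$. $\square$

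Call $(u_1,\dots,u_J)$ *$\xi$-orthonormal* if $\|u_j-e_j\|\le\xi$ for all $j$ and some orthonormal $e_1,\dots,e_J$.

**Lemma 5.** *Let $m\le\min\{4nk,(1-\varepsilon)(D+d)/2\}$. There are $c_1(\varepsilon)>0$ and, w.h.p., a set $\mathcal G_0$ of measure $1-o(1)$ with the following property. Fix $J\in\mathbb N$ and $\xi\in(0,1)$, and let $n$ be large. For every $N$ and every $R\subseteq\mathcal R(N)\cap\mathcal G_0$ with $\mu(R)\ge e^{-c_1nk}$, there are a set $R'\subseteq R$, a matrix $\tilde N$ and vectors $u_P$ such that:*

- *$\mu(R')\ge\kappa\mu(R)$, where $\kappa=\kappa(\varepsilon,J,\xi)>0$;*
- *$\|u_P\|\le1$ and $\tilde N+\mathcal A^*u_P\in F_P$ for all $P\in R'$;*
- *$(u_{P_1},\dots,u_{P_J})$ is $\xi$-orthonormal on a fraction at least $2^{-J}$ of $(R')^J$.*

*Proof. Step 1: multipliers.* We have $g(0)^2=(D+d)/4n\ge n/8$, so $g(0)-\sqrt{m/2n}\ge\varepsilon\sqrt n/6$. Lemma 4 with $N=0$, together with (F1), gives $s_0(\varepsilon)>0$ such that w.h.p. the set
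$$\mathcal G_0=\{P:\Delta_{s_0}(\mathcal A^*u,P)\ge\tfrac{\varepsilon}{12}\sqrt n\|u\|\text{ for all }u\}$$
has measure $1-o(1)$. Assume also (4).

Let $P\in R$. Problem (2) with $y=\mathcal AP$ is strictly feasible, since otherwise separation would give a nonzero $\mathcal A^*u\in F_P$. By strong duality there is $v_P$ with $N+\mathcal A^*v_P\in F_P$, and we take the one of least norm. The definition of $\mathcal G_0$ gives $\frac\varepsilon{12}\sqrt n\|v_P\|\le\|N\|_F$.

The vectors $v_P$ are not all equal to one vector $v$. Otherwise $N+\mathcal A^*v$ would annihilate a set of ranges of positive measure and would vanish. The objective would then be constant on the feasible set, contradicting uniqueness. We may therefore rescale $N$ so that $\{v_P:P\in R\}$ has diameter one.

*Step 2: small balls are light.* Define the mass of a ball as the measure of those $P\in R$ for which $v_P$ lies in it. Suppose that a ball with center $v$ and radius $\rho$ has mass greater than $2e^{-cs_0nk}$. For the corresponding $P$, (4) gives $\|(N+\mathcal A^*v)P\|_F\le C\rho\sqrt k$. By Lemma 3, $N+\mathcal A^*v=N'+E$ with $\operatorname{rank}E\le s_0n$ and $\|N'\|_F\le C\rho\sqrt n$.

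Choose $P\in R$ with $\|v_P-v\|\ge1/3$. Since $\mathcal A^*(v_P-v)+N'+E\in F_P$, the definition of $\mathcal G_0$ gives $\|N'\|_F\ge\varepsilon\sqrt n/36$. Hence $\rho\ge\rho_0$ for some $\rho_0(\varepsilon)>0$. Put $c_1=cs_0/2$.

*Step 3: shrinking.* Start with a ball of radius one that contains every $v_P$. Suppose that the current ball has center $v$ and radius $\rho$, and that for some subspace $\mathcal V$ of dimension less than $J$, at least half of its mass lies within $(1-\xi^2/2)\rho$ of $v+\mathcal V$. That part is covered by $(C/\xi^2)^J$ balls of radius $(1-\xi^2/4)\rho$. Pass to the heaviest of them and repeat.

A bounded number of such steps would reduce the radius below $\rho_0$ while losing only a constant factor of mass. This contradicts Step 2. So the process stops at a ball of mass at least $\kappa\mu(R)$.

Let $R'$ correspond to this ball, and put $u_P=(v_P-v)/\rho$ and $\tilde N=(N+\mathcal A^*v)/\rho$. Sample $P_1,\dots,P_J$ independently from $R'$. With conditional probability at least $1/2$, each $u_{P_j}$ is farther than $1-\xi^2/2$ from the span of its predecessors. If this always happens, the Gram–Schmidt vectors satisfy $\|u_{P_j}-e_j\|^2\le2-2(1-\xi^2/2)=\xi^2$. $\square$

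### Two lemmas for low rank

The exponent linear in $3nk-m$ requires finer information. The first lemma is a uniform version of a bound familiar from the formula of Lehner (1999) for free operators.

**Lemma 6.** *Let $k=o(n)$ and $m\le4nk$. For all $K\ge1$ and $\eta>0$ there are $J$ and $\xi$ such that the following holds w.h.p. If $0\preceq H\preceq KI$, and $H+H(\mathcal A^*u_j)H\succeq0$ for every member of some $\xi$-orthonormal tuple $(u_1,\dots,u_J)$, then $\tau(H)\le1+\eta$.*

*Proof.* First fix $H$ with $0\preceq H\preceq KI$ and $\tau(H)\ge1+\eta$. Choose a bounded continuous $f\ge0$, concentrated near $-1$, with
$$\int f\,d\sigma=1,\qquad\int xf\,d\sigma\le-\frac{1+\eta/2}{1+\eta}.$$
The eigenbasis of $W$ is uniform and independent of the eigenvalues. In that basis, $\mathbb EH_{ii}^2=\tau(H)^2+O(1/n)$, and the $\mathbb EH_{ij}^2$ with $i\ne j$ share one value of size $O(1/n)$. Since $\mathbb E|\tau(W)|\to0$, we obtain, uniformly in $H$,
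$$\mathbb E\,\tau\big((H+HWH)f(W)\big)=\tau(H)+\tau(H)^2\int xf\,d\sigma+o(1)\le-\eta/2+o(1).$$
Because $f(W)\succeq0$, it follows that $\mathbb E\|(H+HWH)_-\|_F\ge2b\sqrt n$ for some $b=b(\eta)>0$. By (F1),
$$\Pr\{\|(H+HWH)_-\|_F\le b\sqrt n\}\le2e^{-cb^2n^2/K^4}.$$
For fixed orthonormal $e_j$, the matrices $\mathcal A^*e_j$ are independent copies of $W$. So the event occurs for all $J$ of them with probability at most $2^Je^{-cJb^2n^2/K^4}$.

Take $\xi=\min\{1/2,\,b/(10K^2)\}$. The matrices $H$ under consideration have a $\xi$-net in operator norm of size at most $(3K/\xi)^{n^2}$. The orthonormal tuples have a $\xi$-net of size at most $(C/\xi)^{Jm}=e^{o(n^2)}$. For large $J$, a union bound excludes the joint event at all net points. By (4), moving a counterexample to the nets changes each $H+H(\mathcal A^*u_j)H$ by at most $9K^2\xi\sqrt n<b\sqrt n$. So no counterexample exists. $\square$

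The second lemma constructs a test matrix that does not depend on the objective.

**Lemma 7.** *Let $k=o(n)$, $m/nk\to\alpha\in[2,3)$ and $\gamma=(1+\alpha)/4$. W.h.p. there are a set $\mathcal G_1$ of measure $1-o(1)$ and an odd $C$-Lipschitz map $U\mapsto V\in\mathbb R^{n\times k}$ on frames such that $Z=UV^T+VU^T$ has the following properties.*

*(a) If $P=UU^T\in\mathcal G_1$, then $\operatorname{tr}Z=k$, $\|\mathcal AZ\|\le\gamma k$ and $\mathcal AZ\perp\mathcal A(T_P^\circ)$. Moreover, $\mathcal A|_{T_P}$ has norm at most $2\sqrt k$.*

*(b) $\|\mathbb E_UZ-\frac knI\|_*=o(k)$.*

*Proof. Step 1: construction.* Let $w=w(P)$ minimize $\|\mathcal A(P+w)\|$ over $T_P^\circ$. Put
$$Z=P+w,\qquad r=\mathcal AZ,\qquad\lambda=\|r\|^2/k,\qquad\Gamma=\mathcal A^*r-\lambda I.$$
Then $r\perp\mathcal A(T_P^\circ)$ and $\langle\Gamma,Z\rangle=0$. Hence $\Gamma\perp T_P$, that is, $\Gamma P=0$. Let $\mathcal G_1$ consist of those $P$ for which

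- (i) the singular values of $\mathcal A|_{T_P}$ lie in $[\sqrt k/4,2\sqrt k]$;
- (ii) $\|r\|\le\gamma k$;
- (iii) $\|Z\|_2\le C$ and $\|\Gamma\|_2\le3k$.

For fixed $P$, these hold w.h.p. Condition (i) follows from (F2), and it implies $\|w\|_F\le8\sqrt k$. Condition (ii) holds because $\|r\|^2\sim\frac k{2n}\chi^2_{m-d+1}$ and $(\alpha-1)/2<\gamma^2$. For (iii), the direction of $w$ is uniform in $T_P^\circ$, so w.h.p. $\|w\|_2\le C\|w\|_F/\sqrt k$. Also, $r$ depends only on $\mathcal A|_{T_P}$. Given $r$, the matrix $Q(\mathcal A^*r)Q$ is therefore distributed as $\|r\|QWQ$, which bounds $\Gamma$.

For $P=UU^T\in\mathcal G_1$, set $V=(I-P/2)ZU$. Then $Z=UV^T+VU^T$, $\|V\|_2\le C$, and (a) holds.

*Step 2: Lipschitz continuity.* Take frames $U,U'$ with $P,P'\in\mathcal G_1$, and let $h=\|U-U'\|_F$. Split $Y=Z-Z'$ into $Y_1=\mathcal P_TY$ and $Y_2=-QZ'Q$. The matrix $Y_2$ has rank at most $2k$, and $\|Y_2\|_F\le2\|QU'\|_F\|V'\|_2\le Ch$. Put $x=\|\mathcal AY\|/\sqrt k$. By (i) and (4), $\|Y_1\|_F\le4x+Ch$. Since $\operatorname{tr}Y=0$,
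$$kx^2=\langle\Gamma-\Gamma',Y\rangle=-\langle\mathcal P_T\Gamma',Y_1\rangle+\langle\mathcal AY,\mathcal AY_2\rangle-(\lambda-\lambda')\operatorname{tr}Y_2.$$
The terms on the right are controlled by
$$\|\mathcal P_T\Gamma'\|_F\le2\|\Gamma'(P-P')\|_F\le Ckh,\qquad|\lambda-\lambda'|\le2\sqrt k\,x,\qquad\|\mathcal AY_2\|+|\operatorname{tr}Y_2|\le C\sqrt k\,h.$$
Therefore $x^2\le Ch(x+h)$. This gives $x\le Ch$, then $\|Y\|_F\le Ch$, and then $\|V-V'\|_F\le Ch$.

Extend $V$ to all frames by Kirszbraun's theorem. Project its values onto a Frobenius ball of radius $C\sqrt k$, and take the odd part. These operations preserve the Lipschitz bound and the values over $\mathcal G_1$.

*Step 3: the mean.* Let $\bar w(P)=w(P)$ if (i) holds, and $\bar w(P)=0$ otherwise. The matrix $UV^T+VU^T-P-\bar w(P)$ vanishes on $\mathcal G_1$ and has nuclear norm at most $Ck$ elsewhere. Since $\|\cdot\|_*\le\sqrt n\|\cdot\|_F$, it suffices to prove

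$$\mathbb E_{\mathcal A}\|\mathbb E_P\bar w(P)\|_F^2=o(k^2/n).\tag{5}$$

Let $\ell=\lfloor n/k\rfloor$. Take uniformly random, mutually orthogonal projections $P_1,\dots,P_\ell$, and an independent $P'\sim\mu$ with tangent space $T'$. Put $Y=\sum_j\bar w(P_j)$. In the block decomposition defined by the $P_j$, each block occurs in at most two summands. So $\|Y\|_F^2\le Cn$, and
$$\mathbb E\|\mathcal P_{T'}Y\|_F^2\le2\,\mathbb E\|YP'\|_F^2\le Ck.$$

Let $\mathcal D=\operatorname{span}\{P_j\}\subset\mathbb S_n$ and $\tilde{\mathcal A}=\mathcal A(\mathrm{Id}-2\mathcal P_{\mathcal D})$. Given the projections, $\tilde{\mathcal A}$ has the same law as $\mathcal A$. The reflection negates each $P_j$ and fixes each $T_{P_j}^\circ$ pointwise. Hence replacing $\mathcal A$ by $\tilde{\mathcal A}$ turns $Y$ into $-Y$. Writing $\tilde w$ for $\bar w$ computed from $\tilde{\mathcal A}$, we obtain

$$\ell\,\mathbb E_{\mathcal A}\|\mathbb E_P\bar w\|_F^2=\tfrac12\mathbb E\langle Y,\bar w(P')-\tilde w(P')\rangle\le C\sqrt k\,\big(\mathbb E\|\bar w(P')-\tilde w(P')\|_F^2\big)^{1/2}.\tag{6}$$

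The squared norm of $\mathcal P_{T'}\mathcal P_{\mathcal D}$ is at most $2\max_j\langle P_j,P'\rangle/k$. This tends to zero in probability, because
$$\sum_j\mathbb E\big(\langle P_j,P'\rangle/k\big)^2\le3\ell(k/n)^2\to0.$$
By (F2), $\|\mathcal A|_{\mathcal D}\|\le C\sqrt k$ w.h.p. So w.h.p. the restrictions of $\mathcal A$ and $\tilde{\mathcal A}$ to $T'$ both satisfy (i) and differ by $o(\sqrt k)$ in operator norm. Their least-squares solutions then differ by $o(\sqrt k)$. The difference never exceeds $16\sqrt k$, so the right side of (6) is $o(k)$. This proves (5). $\square$

### The lower bound

**Theorem 2.** *In each of the following cases, w.h.p. there is a set $\mathcal G$ of measure $1-o(1)$ such that*
$$\sup_{N\in\mathbb S_n}\mu(\mathcal R(N)\cap\mathcal G)\le e^{-\phi nk},$$
*and consequently $L\ge(\frac12-o(1))e^{\phi nk}$:*

*(a) $\varrho>0$ and $m\le(1-\varepsilon)\delta$, with $\phi=c(\varepsilon,\varrho)$;*

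*(b) $k=o(n)$ and $m/nk\to\alpha<3$, with $\phi=c(3-\alpha)$.*

*Proof of (a).* Take $\mathcal G=\mathcal G_0$. Lemma 5 applies because $\delta\le2ng(0)^2=(D+d)/2$. Any matrix $\tilde N$ that it produces satisfies $\|\tilde NP\|_F\le\frac K2\sqrt k$ on $R'$, by (4), with an absolute constant $K$.

Since $\delta\ge d\ge nk/2$, there is $b=b(\varepsilon,\varrho)>0$ such that $g(t)-\sqrt{m/2n}\ge6b\sqrt n$ for all $t$. Fix $s$ so small that $C(K,6b)\sqrt{3s}\le b$ in Lemma 4.

Call a tuple $(P_1',\dots,P_J')$ *balanced* if $\|\frac1J\sum_j\bar P_j'\|_F\le2/\sqrt J$. By Markov's inequality, balanced tuples have measure at least $3/4$. For a fixed balanced tuple and $\|N'\|_F\le K\sqrt n$, define
$$\Psi(N')=\min_{e_1,\dots,e_J\text{ orthonormal}}\ \frac1J\sum_{j=1}^J\Delta_{3s}(N'+\mathcal A^*e_j,P_j').$$
If $2K/\sqrt J\le b$, Lemma 4 gives $\mathbb E\Psi(N')\ge(4b-o(1))\sqrt n$. Orthonormality makes $\Psi(N')$ a $J^{-1/2}$-Lipschitz function of $\mathcal A$. Hence
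$$\Pr\{\Psi(N')<3b\sqrt n\}\le2e^{-cJb^2n^2}.$$
The matrices $N'$ have a $b\sqrt n$-net of size at most $(1+2K/b)^{n^2}$. Fix $J$ large enough for the union bound. Then w.h.p.

$$\Psi(N')\ge2b\sqrt n\quad\text{whenever }\|N'\|_F\le K\sqrt n.\tag{7}$$

By Fubini's theorem, w.h.p. the tuples satisfying (7) have measure at least $1/2$.

Fix $\zeta,\xi\in(0,1)$ with $3\zeta(K+2)+2\xi<2b$. Suppose that $R=\mathcal R(N)\cap\mathcal G$ has measure greater than $e^{-\phi nk}$, where $\phi$ is small in terms of all previous constants. Apply Lemma 5. By Lemma 3, $\tilde N=N'+E$ with $\operatorname{rank}E\le sn$ and $\|N'\|_F\le K\sqrt n$.

The tuples in $(R')^J$ with $\xi$-orthonormal multipliers have measure at least $e^{-2\phi Jnk}$. By (F1), one of them, $(P_j)$, lies within distance $C\sqrt{\phi Jk}\le\zeta\sqrt{sn}$ of a tuple $(P_j')$ that satisfies (7). Apply Lemma 2(b) to $Y=N'+\mathcal A^*u_{P_j}$, and then replace $u_{P_j}$ by $e_j$ using (4). This gives
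$$\Psi(N')\le\big(3\zeta(K+2)+2\xi\big)\sqrt n,$$
which contradicts (7).

*Proof of (b).* By appending measurements, we may assume that $\alpha\in[2,3)$. Take $\mathcal G=\mathcal G_0\cap\mathcal G_1$, using Lemma 5 with $\varepsilon=1/2$, so that $c_1$ is absolute. Fix an operator $\mathcal A$ for which the lemmas hold. From now on, expectations are over a uniform frame $U$.

The matrix $\Xi=[U,V]$ is an odd, $C$-Lipschitz function of $U$, so (F4) applies to it. In particular, $\mathbb E\|\Pi\Xi\|_F^2\le C_0k\tau(\Pi)$ for every orthogonal projection $\Pi$, with $C_0$ absolute. Put
$$K=4+38C_0,\qquad\eta=(1-\gamma)/4,$$
and take $J$ and $\xi$ from Lemma 6. Suppose that $R=\mathcal R(N)\cap\mathcal G$ has measure at least $e^{-c_1nk}$. Apply Lemma 5, and rename $\tilde N$ as $N$.

*Step 1: the spectrum of $N$.* Let $[x]$ be the point of $[1/K,K]$ nearest to $x$, and let $h(x)=1/\max\{x,1/K\}$. Using functional calculus, define
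$$B=[N]-I,\qquad E=N-[N],\qquad H=h(N),\qquad\psi=\tau([N]+H-2I).$$
Let $\Pi$ be the spectral projection of $N$ for eigenvalues outside $[1/K,K]$. The function $[x]+h(x)-2$ is at least $([x]-1)^2/2K$ everywhere, and at least $K-2$ outside $[1/K,K]$. Also $HNH\preceq H$, so $H+H(\mathcal A^*u_P)H\succeq0$ on $R'$. Lemma 6 gives $\tau(H)\le1+\eta$. Therefore

$$\tau(B)\ge\psi-\eta,\qquad\tau(B^2)\le2K\psi,\qquad\tau(\Pi)\le\psi/(K-2).\tag{8}$$

*Step 2: an inequality on $R'$.* Let $P=UU^T\in R'$ and $u=u_P$, so that $\mathcal P_T(N+\mathcal A^*u)=0$. Let $u^\perp$ be the component of $u$ orthogonal to $\mathcal AZ$, and put $z=\|u^\perp\|$. By Lemma 7(a),

$$\langle N,Z\rangle=-\langle u,\mathcal AZ\rangle\le\gamma k\sqrt{1-z^2}\le\gamma k-kz^2/4.\tag{9}$$

The number $\beta=\langle N,P\rangle/k=-\langle u,\mathcal AP\rangle/k$ satisfies $|\beta|\le2$. Since $\mathcal AZ\perp\mathcal A(T^\circ)$,
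$$\mathcal P_T(N-\beta I)=\mathcal P_{T^\circ}N=-\mathcal P_{T^\circ}\mathcal A^*u^\perp.$$
Hence $\|(N-\beta I)U\|_F\le2\sqrt k\,z$, and
$$\|EU\|_F\le\|\Pi(N-I)U\|_F\le2\sqrt k\,z+3\|\Pi U\|_F.$$
It follows that
$$|\langle E,Z\rangle|=2|\langle EU,\Pi V\rangle|\le kz^2/4+19\|\Pi\Xi\|_F^2.$$
Substitute $N=I+B+E$ and $\operatorname{tr}Z=k$ into (9). The terms in $z$ cancel, leaving

$$q(\Xi):=-2\langle BU,V\rangle+19\|\Pi\Xi\|_F^2\ge(1-\gamma)k\qquad\text{on }R'.\tag{10}$$

*Step 3: concentration.* By Lemma 7(b), (8) and the choice of $K$,
$$\mathbb Eq\le-k\tau(B)+o(k)+19C_0k\tau(\Pi)\le-k\psi/2+2\eta k.$$
On $R'$, the quadratic form $q$ therefore exceeds its mean by at least $t=\frac k2(1-\gamma+\psi)$. Its matrix has operator norm at most $C$. By (8), its squared Frobenius norm is at most $Cnk\psi\le Cnt$. Now (F4) gives
$$\kappa\mu(R)\le\mu(R')\le2e^{-cnt}\le2e^{-c(3-\alpha)nk},$$
because $1-\gamma=(3-\alpha)/4$. Since $\kappa$ does not depend on $n$ or $N$, the claim follows. $\square$

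### The upper bound

The next lemma is the usual outlier computation (see Benaych-Georges and Nadakuditi, 2011), stated for rank $o(n)$.

**Lemma 8.** *Let $k=o(n)$, let $W'=QWQ$ act on the range of $Q$, and let $\Pi$ be a fixed rank-$k$ projection in that space. For fixed $t>1/2$, the $k$ largest eigenvalues of $W'+t\Pi$ all tend in probability to $t+1/(4t)$. For $t=1/2$, the largest eigenvalue tends to $1$.*

*Proof.* Fix $z>1$. Orthogonal invariance, concentration on the sphere and a net of size $9^k$ give
$$\big\|\Pi(z-W')^{-1}\Pi-2(z-\sqrt{z^2-1})\,\Pi\big\|_2\to0$$
in probability. The number of eigenvalues of $W'+t\Pi$ above $z$ equals the number of eigenvalues of $t\,\Pi(z-W')^{-1}\Pi$ above one. The function $2t(z-\sqrt{z^2-1})$ is decreasing in $z$ and equals one at $z=t+1/(4t)$. $\square$

**Theorem 3.** *Each of the following lists, drawn independently of $\mathcal A$, w.h.p. recovers a set of measure $1-o(1)$.*

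*(a) For $m\ge d$: $e^{Cnk}$ independent objectives $I-GG^T$, where $G\in\mathbb R^{n\times k}$ has independent $\mathcal N(0,1/n)$ entries.*

*(b) For $k=o(n)$, $m/nk\to\alpha\in(1,3)$ and any fixed $\eta>0$:*
$$\exp\Big[\Big(\frac12\log\frac{5-\alpha}{\alpha-1}+\eta\Big)nk\Big]$$
*independent objectives $I-\frac{5-\alpha}4\hat P$, where $\hat P\sim\mu$.*

Using (a) for $\alpha\le2$ and (b) for $\alpha>2$ gives the upper bound in part 4 of Theorem 1.

*Proof.* Fix $P$. In each case we bound from below, w.h.p. over $\mathcal A$, the probability that one objective recovers $P$. Independent repetition then proves the claim.

(a) Use only the first $d$ measurements. The map $u\mapsto\mathcal P_T\mathcal A^*u$ is a square Gaussian matrix. Its squared determinant is distributed as $(2n)^{-d}\prod_{i\le d}\chi_i^2$, with independent factors, so it is at least $(cd/n)^d$ w.h.p. Also w.h.p., the set
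$$\mathcal U=\{u:\|u\|\le1/5,\ \|\mathcal A^*u\|_2\le1/4\}$$
fills at least half of the ball of radius $1/5$. Hence $\mathcal Y=\{P+\mathcal P_T\mathcal A^*u:u\in\mathcal U\}\subset T$ has volume at least $(c/n)^{d/2}$.

Write matrices in blocks with respect to $P$ and $Q$, and let $\hat X=GG^T$. Suppose that $\mathcal P_T\hat X=P+\mathcal P_TY$, where $Y=\mathcal A^*u$ and $u\in\mathcal U$. Since $\hat X$ has rank $k$, we have $\hat X_{22}=Y_{21}(I+Y_{11})^{-1}Y_{12}$, whose norm is at most $1/12$. So
$$I-\hat X+Y=\operatorname{diag}(0,\ I-\hat X_{22}+Y_{22}),$$
and the second block is positive definite. By Lemma 1, $I-\hat X$ recovers $P$.

It remains to bound the density of $\mathcal P_T\hat X$ on $\mathcal Y$. There, the spectrum of $\hat X_{11}$ lies in $[3/4,5/4]$ and $\|\hat X_{21}\|_2\le1/4$. The Wishart density of $\hat X_{11}$ is
$$\frac{(n/2)^{k^2/2}(\det\hat X_{11})^{-1/2}e^{-n\operatorname{tr}\hat X_{11}/2}}{\pi^{k(k-1)/4}\prod_{j\le k}\Gamma(j/2)}\ge n^{k(k+1)/4}e^{-Cnk},$$
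where we used $\Gamma(j/2)\le2n^{j/2}$. Given $\hat X_{11}$, the rows of $\hat X_{21}$ are independent $\mathcal N(0,\hat X_{11}/n)$ vectors, with joint density at least $n^{k(n-k)/2}e^{-Cnk}$. The total density is at least $n^{d/2}e^{-Cnk}$. Multiplying by the volume of $\mathcal Y$ gives success probability at least $e^{-Cnk}$.

(b) Put $\theta=(5-\alpha)/4$ and $a_*=(\alpha-1)/(5-\alpha)$, and fix $a\in(0,a_*)$. Let $\mathcal K$ be the set of $\hat P$ whose principal angles with $P$ all have squared sines $a_i\le a$.

The $k\times k$ corner $A$ of a uniform frame has density proportional to $\det(I-A^TA)^{(n-2k-1)/2}$ on the unit operator-norm ball (Meckes, 2019). Integrating over the ball of small radius $\zeta$ around $(\sqrt{1-a}+\zeta)I$ gives
$$\mu(\mathcal K)\ge\zeta^{k^2}\big(1-(\sqrt{1-a}+2\zeta)^2\big)^{nk/2}.$$
Since $k^2=o(nk)$ and $\zeta$ is arbitrary, $\mu(\mathcal K)\ge a^{nk/2}e^{-o(nk)}$.

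Fix $\hat P\in\mathcal K$ and let $N=I-\theta\hat P$. Then
$$\|\mathcal P_TN\|_F^2=\sum_{i=1}^kf(a_i),\qquad f(x)=(1-\theta+\theta x)^2+2\theta^2x(1-x).$$
The function $f$ is strictly increasing on $[0,1]$, and $f(a_*)=(\alpha-1)/2$. Let $u$ be the least-norm solution of $\mathcal P_T(N+\mathcal A^*u)=0$. By the inverse Wishart law,
$$\|u\|^2\sim2n\|\mathcal P_TN\|_F^2/\chi^2_{m-d+1}.$$
So w.h.p. $\|u\|\le\rho$ for a constant $\rho<1$.

The vector $u$ depends only on $\mathcal A|_T$, so $Q(\mathcal A^*u)Q=-\|u\|W'$ with $W'$ as in Lemma 8. Since $\theta a<1/2$, we have $\theta Q\hat PQ\preceq\frac12\Pi$ for a fixed rank-$k$ projection $\Pi$. On the range of $Q$, Lemma 8 gives
$$N+\mathcal A^*u\succeq I-\|u\|\big(W'+\tfrac12\Pi\big)-\tfrac{1-\|u\|}2\Pi\succeq\big(\tfrac{1-\rho}2-o(1)\big)I.$$
By Lemma 1, $N$ recovers $P$ w.h.p., uniformly over $\hat P\in\mathcal K$. Hence w.h.p. at least half of $\mathcal K$ succeeds. Taking $a$ close to $a_*$ completes the proof. $\square$

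## The Randomized Algorithm

Algorithm 1 of Molybog and Lavaei (2019) repeatedly draws $\hat P\sim\mu$ and solves (2) with $N=I-\hat P$. They studied it numerically, with an ensemble that differs from ours in the weight of the diagonal entries. For our ensemble, its transition can be located exactly.

**Theorem 4.** *Let $k=o(n)$ and $m/nk\to\alpha$, and fix a rank-$k$ matrix $X\succeq0$. If $\alpha>25/8$, then w.h.p. the first draw recovers $X$. If $\alpha<25/8$, then w.h.p. none of the first $e^{c(\alpha)nk}$ draws does.*

*Proof.* Let $P$ be the projection onto the range of $X$. We compute $\delta_N$ in (F5), assuming first that $\hat PP=0$. With $W'=-QWQ$, w.h.p. and uniformly in $t\ge0$,
$$\operatorname{dist}^2(tN+W,F_P)=(1+o(1))\,k\big(t^2+\tfrac12\big)+\|(tQ-W'-t\hat P)_-\|_F^2.$$
Fix a small $\eta>0$ and consider the last term.

- For $t\le1-\eta$, it is at least $c(\eta)n\gg k$.
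- For $t\in[1-\eta,2]$, it is at least $(1-o(1))k/(16t^2)$, by Lemma 8 and the Lipschitz dependence of the eigenvalues on $t$.
- For $t=1+\eta$, it equals $(1+o(1))k/(16t^2)$, because by interlacing only $k$ eigenvalues contribute.

Values $t>2$ are not optimal because of the first term. The minimum of $t^2+\frac12+\frac1{16t^2}$ over $t\ge1$ is $\frac{25}{16}$. Letting $\eta\to0$, and using (F1) to pass to expectations, we get $\delta_N=(25/8+o(1))nk$.

For general $\hat P$, let $\omega=\langle P,\hat P\rangle/k$. Choose a rank-$k$ projection $\hat P'$ orthogonal to $P$ whose range contains that of $Q\hat P$. Then $\|\hat P-\hat P'\|_F^2=2\omega k$. Replacing $\hat P'$ by $\hat P$ changes the distance above by at most $t\sqrt{2\omega k}$, which is a relative error $O(\sqrt\omega)$. Therefore
$$\delta_N=\big(25/8+O(\sqrt\omega)+o(1)\big)nk.$$
By (F1), $\Pr\{\omega\ge\eta\}\le2e^{-c\eta nk}$ for fixed $\eta$ and large $n$. Now (F5) shows that one draw succeeds w.h.p. if $\alpha>25/8$, and with probability at most $e^{-2c(\alpha)nk}$ if $\alpha<25/8$. A union bound over the draws completes the proof. $\square$

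For $3<\alpha<25/8$, random projection objectives thus need exponentially many draws, although the single objective $I$ succeeds.

## Conclusion

For Gaussian measurements, the number of relaxations needed to solve most instances of the SARF problem is infinite below $d$, equal to $e^{\Theta(nk)}$ between $d$ and $\delta$, and equal to one above $\delta$. At low rank, its logarithm is proportional to the number of missing measurements. Random lists attain this order, so offline design can improve at most the constant in the exponent. The following questions remain open:

- Does $\frac1{nk}\log L$ converge, and to what function of $\alpha$?
- Is $\log L$ of order $\delta-m$ near the threshold when $k$ is proportional to $n$?
- Where is the transition for lists that recover every rank-$k$ matrix? Theorem 1 shows only that it is not below $\delta$.
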